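\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\score}{\mathit{score}}
\newcommand{\lead}{\mathit{lead}}

\title{A Short Proof of the Hemaspaandra--Hemaspaandra--Rothe\\
Classification of Electoral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chair of an election may try to change its outcome by adding, deleting, or
partitioning candidates or voters. Hemaspaandra, Hemaspaandra, and Rothe
classified 39 such problems for plurality, Condorcet, and approval voting as
immune, vulnerable, or resistant, in the unique-winner model with unweighted,
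individually listed ballots. We give a short proof of all 39 results, including
the computation of optimal actions in the vulnerable cases. One election
replaces their four hardness constructions for approval voting. A pared-down
version of their plurality construction gives the other eight hardness results.
Two enumerations replace their five algorithms for partitioning voters. The only
result we assume is the NP-completeness of Vertex Cover.
\end{abstract}

\section{Introduction}

Whoever organizes a vote often decides who may run, who may take part, and how
the voting is divided into rounds. Bartholdi, Tovey, and Trick~\cite{BTT92}
asked how hard it is for a chair who knows all the ballots to use these powers
to make a favorite the unique winner. This is \emph{constructive} control.
Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}, henceforth HHR, introduced
\emph{destructive} control, where the aim is to keep a given candidate from
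being the unique winner. They classified seven kinds of destructive control for
plurality, Condorcet, and approval voting, together with the constructive cases
not covered in~\cite{BTT92}.

Table~\ref{tab:results} shows their 39 results, all of which we prove here. The
argument is shorter than theirs in four places.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{Plurality} & \multicolumn{2}{c|}{Condorcet}
 & \multicolumn{2}{c|}{Approval}\\
Control by & Con. & Des. & Con. & Des. & Con. & Des.\\ \hline
Adding candidates               & --  & R   & -- & V & I   & V\\
Deleting candidates             & --  & R   & -- & I & V   & I\\
Partition of candidates         & --  & R/R & -- & I & V/I & I/I\\
Run-off partition of candidates & --  & R/R & -- & I & V/I & I/I\\
Adding voters                   & --  & V   & -- & V & R   & V\\
Deleting voters                 & --  & V   & -- & V & R   & V\\
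Partition of voters             & V/R & V/R & -- & V & R/R & V/V\\ \hline
\end{tabular}
\caption{The results of HHR (I: immune, V: vulnerable, R: resistant). In a
double entry, the first letter is for Ties-Eliminate and the second for
Ties-Promote. Dashes mark the earlier results of~\cite{BTT92}, which we neither
use nor reprove.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item For approval voting, HHR give four constructions from Exact Cover by
Three-Sets. The last has an extra candidate and an extra voter for every set, to
stop the chair from exploiting ties. We use one election for all four problems.
Unwanted ties are prevented by giving one auxiliary candidate a lead of two
votes.

\item For plurality voting, HHR weight each set of a Hitting Set instance so
heavily that it must be hit, and they pass through a restricted form of Hitting
Set to handle partition of voters. These weights are unnecessary. We let edges
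go uncovered at the price of one vertex each, since one vertex repairs an
uncovered edge. Padding with isolated vertices then handles partition of voters.

\item HHR have five algorithms for partition of voters, each based on
inequalities that characterize success. Such characterizations are delicate: one
was corrected in 2026~\cite[Appendix~A]{HHR07}, and another misses a boundary
case (footnote~\ref{fn:zero}). Our two algorithms just list polynomially many
partitions and try them. The cost is a larger polynomial running time.

\item To show that control can change an outcome at all, HHR use nine examples
and three theorems linking the control types. We need one example, because the
reductions supply the others.
\end{enumerate}

\paragraph{Earlier work and borrowed ideas.}
Both of our constructions descend from those of HHR. The plurality ballots have
the same shapes as in their Construction~4.28, and the chair's winning actions
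there are theirs. The two auxiliary approval candidates come from their
Theorems~4.45 and~4.46. Our example extends their Example~4.11. Their immunity
arguments, which build on an observation in~\cite{BTT92}, and their algorithms
outside partition of voters were already short, and we only condense them.

The enumeration in Theorem~\ref{thm:pv-plurality} is due to Erd\'elyi,
Hemaspaandra, and Hemaspaandra~\cite[Theorem~5.1]{EHH14}, who use it for
constructive control with any fixed number of parts. It settles the destructive
case at the same time. They also test a single candidate partition, as we do in
Theorem~\ref{thm:candidates}, for weak Condorcet voting. Dynamic programming
against a fixed rival is standard in destructive problems (see,
e.g.,~\cite{KF18}). Cancelling a ballot by its opposite, and paying for an
uncovered edge by an endpoint, are folklore.

Other reductions for adding and deleting appear in work on parameterized
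complexity~\cite{BU09,LFZL09}, and Vertex Cover is used for voter control in
conditional approval voting in~\cite{MP22}. Bui et al.~\cite{BCLN26} give short
Set Cover reductions for adding and for deleting approval voters. They also
show, with HHR's plurality construction, that the bound on deleted candidates
can be dropped. Some of the candidate-partition problems are now known to
coincide~\cite{HHM20,CCH22}. We know of no earlier proof that obtains both
voter-partition results for approval voting, together with adding and deleting
voters, from one election.

\section{Preliminaries}

An \emph{election} $(C,V)$ has a finite set $C$ of candidates and a possibly
empty list $V$ of voters, given one ballot at a time. In \emph{approval voting},
a ballot is a set of approved candidates, and a candidate's score is its number
of approvals. In \emph{plurality voting}, a ballot is a linear order, and a
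candidate's score is its number of first places. In both systems, all candidates
of maximum score win. In \emph{Condorcet voting}, a ballot is a linear order, and
a candidate wins if, against each rival, a strict majority prefers it. Ballots
are always restricted to the candidates taking part.

In a two-round election, each first-round subelection \emph{nominates}
candidates for the final. Under \emph{Ties-Eliminate} (TE), it nominates its
unique winner if it has one, and nobody otherwise. Under \emph{Ties-Promote}
(TP), it nominates all its winners. The rules agree for Condorcet voting, which
we treat as TE. Put
\[
\theta=1 \text{ under TE},\qquad \theta=0 \text{ under TP}.
\]

For an election $(C,U)$, let $\lead_U(a,b)$ be $\score_U(a)-\score_U(b)$ in
plurality and approval voting. In Condorcet voting, let it be the number of
voters preferring $a$ to $b$ minus the number preferring $b$ to~$a$. Three facts
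are immediate from the definitions.

\begin{description}
\item[(L1)] For fixed $C$, each voter contributes $-1$, $0$, or $1$ to
$\lead_U(a,b)$, and the contributions add.
\item[(L2)] Candidate $a$ is the unique winner of $(C,U)$ exactly when
$\lead_U(a,b)\ge1$ for all $b\ne a$. It is nominated exactly when
$\lead_U(a,b)\ge\theta$ for all $b\ne a$.
\item[(L3)] In Condorcet and approval voting, $\lead_U(a,b)$ does not depend on
which other candidates run. Hence a unique winner of $(C,U)$ uniquely wins
$(D,U)$ for every $D\subseteq C$ containing it.
\end{description}

\section{Results}

Every instance contains an election $(C,V)$ and a distinguished candidate
$c\in C$. An action of the chair \emph{succeeds} in the constructive problem if
afterwards $c$ is the unique winner, and in the destructive problem if
afterwards $c$ is not the unique winner. The question is whether some permitted
action succeeds.

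\begin{definition}
A system is \emph{susceptible} to a type of control if on some instance the
chair's goal fails in $(C,V)$ but a permitted action succeeds. Otherwise it is
\emph{immune}. A susceptible system is \emph{resistant} if the decision problem
is NP-complete, and \emph{vulnerable} if that problem is in~P. It is
\emph{certifiably vulnerable} if, moreover, a successful action can be found in
polynomial time whenever one exists, with the fewest possible additions or
deletions in the adding and deleting problems.
\end{definition}

The five theorems below are Theorems~3.2--3.6 of HHR.

\subsubsection*{Control by Adding Candidates}

The instance also contains a set of spoiler candidates, which the ballots cover.
The chair may enter any subset of them.

\begin{theorem}\label{main:ac}
For destructive control by adding candidates, plurality is resistant, while
Condorcet and approval are certifiably vulnerable. For constructive control,
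approval is immune.
\end{theorem}

\subsubsection*{Control by Deleting Candidates}

Given a positive integer $k<\|C\|$, the chair may remove at most $k$ candidates
other than~$c$.

\begin{theorem}\label{main:dc}
For destructive control by deleting candidates, plurality is resistant, while
Condorcet and approval are immune. For constructive control, approval is
certifiably vulnerable.
\end{theorem}

\subsubsection*{Control by Partition and Run-Off Partition of Candidates}

The chair splits $C$ into $C_1$ and $C_2$. (Parts of a partition may always be
empty.) In \emph{partition}, the finalists are the nominees of $(C_1,V)$ and all
of~$C_2$. In \emph{run-off partition}, they are the nominees of $(C_1,V)$ and of
$(C_2,V)$. All of $V$ votes in the final.

\begin{theorem}\label{main:pc}
For destructive control by either kind of candidate partition, under either tie
rule, plurality is resistant, while Condorcet and approval are immune. For
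constructive control of either kind, approval is certifiably vulnerable under TE
and immune under TP.
\end{theorem}

\subsubsection*{Control by Adding and Deleting Voters}

Given a list $W$ of further voters and a positive integer $k\le\|W\|$, the chair
may add at most $k$ of them. In the deleting problem, given a positive integer
$k\le\|V\|$, the chair may remove at most $k$ voters from~$V$.

\begin{theorem}\label{main:av}
For destructive control by adding voters and by deleting voters, all three
systems are certifiably vulnerable. For constructive control of either kind,
approval is resistant.
\end{theorem}

\subsubsection*{Control by Partition of Voters}

The chair splits $V$ into $V_1$ and $V_2$. The finalists are the nominees of
$(C,V_1)$ and of $(C,V_2)$, and all of $V$ votes in the final.

\begin{theorem}\label{main:pv}
For both constructive and destructive control by partition of voters, plurality
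is certifiably vulnerable under TE and resistant under TP. Under either tie
rule, Condorcet and approval are certifiably vulnerable to the destructive form,
and approval is resistant to the constructive form.
\end{theorem}

\section{Proofs}

Theorems~\ref{main:ac}--\ref{main:pv} consist of 11 immunity, 16 vulnerability,
and 12 resistance statements. We prove these in Theorem~\ref{thm:immune},
Theorems~\ref{thm:pv-plurality}--\ref{thm:candidates}, and
Theorems~\ref{thm:hard-plurality} and~\ref{thm:hard-approval}, respectively.

\subsection{Proving Immunity and Susceptibility}

\begin{theorem}\label{thm:immune}
Condorcet and approval are immune to destructive control by deleting candidates
and by either kind of candidate partition, under either tie rule. Approval is
immune to constructive control by adding candidates and, under TP, by either
kind of candidate partition.
\end{theorem}

\begin{proof}
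By (L3), a unique winner of $(C,V)$ uniquely wins every round in which it takes
part. This proves the first sentence. If $c$ is not the unique approval winner,
then some $d\ne c$ has maximum score. This $d$ is still present after candidates
are added, and under TP it reaches the final of every candidate partition. In
its presence $c$ is not the unique winner.
\end{proof}

The next example gives susceptibility for every V in Table~\ref{tab:results}.
For the entries marked R, susceptibility will follow from the reductions.

\begin{example}\label{ex:susceptible}
Let $C=\{a,b,c\}$, and write $[i,j,\ell]$ for the list of $i$ voters $a>c>b$,
$j$ voters $b>c>a$, and $\ell$ voters $c>a>b$. In approval voting, each voter
approves only the first of these candidates. In all three systems, $c$ uniquely
wins $[3,3,4]$ and $[0,0,2]$, $a$ uniquely wins $[3,0,2]$, and $b$ uniquely wins
$[0,3,2]$.

So the chair can unseat $c$ by splitting $[3,3,4]$ into $[3,0,2]$ and $[0,3,2]$,
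under either tie rule. The chair can also reach $(C,[3,0,2])$ by deleting voters
from $[3,3,4]$, by adding voters to $[0,0,2]$, or by adding candidates to
$(\{c\},[3,0,2])$.

In plurality and approval voting, $c$ loses $[3,3,2]$. Under TE it wins if the
voters are split into $[0,0,2]$ and $[3,3,0]$. In approval voting it also wins
if $a$ and $b$ are deleted or, under TE, if the candidates are split into
$\{a,b\}$ and $\{c\}$, in either kind of partition.
\end{example}

\subsection{Proving Vulnerability}

The outcome of a given action can be computed in polynomial time. It is
therefore enough to compute a \emph{list} of actions that contains a successful
one whenever there is one, of minimum size in the adding and deleting problems.
We then try them all, and compare the smallest success with the bound $k$ if
there is a bound. Unsuccessful actions on the list do no harm.

\subsubsection{Partition of Voters}

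Let $N=\|V\|$.

\begin{theorem}\label{thm:pv-plurality}
Under TE, plurality is certifiably vulnerable to constructive and to destructive
control by partition of voters.\footnote{\label{fn:zero}The last test in the
proof of Theorem~4.19 of HHR overlooks that a rival with no first places cannot
be nominated under TE. Take four voters $c>d>\cdots$ and, for $1\le i\le4$, one
voter $e_i>d>c>\cdots$. The test accepts because of~$d$. Yet $c$ is always
nominated, $d$ never is, and $c$ beats every $e_i$ in a final. The statement of
their theorem is unaffected.}
\end{theorem}

\begin{proof}
We use the enumeration of~\cite{EHH14}. A \emph{pattern} is a pair $(T,t)$,
where $T$ is a set of one or two candidates and $t\in\{0,\dots,N\}$. It requires
each member of $T$ to have score~$t$. It requires each other candidate to have
score less than $t$ if $\|T\|=1$, and at most $t$ if $\|T\|=2$. Every
subelection fits some pattern, and the pattern determines its nominees: $T$ if
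$\|T\|=1$, and nobody otherwise.

Let $s(a)$ be the number of voters ranking $a$ first. For each ordered pair of
patterns, and for each candidate $a$ separately, look for
$r_a\in\{0,\dots,s(a)\}$ such that the first pattern allows $a$ the score $r_a$
and the second allows it $s(a)-r_a$. If all the $r_a$ exist, list a partition
that puts exactly $r_a$ of the supporters of each $a$ into~$V_1$. Every
partition fits the same pair of patterns as some listed partition, and so has
the same final.
\end{proof}

\begin{theorem}\label{thm:pv-lead}
Under either tie rule, Condorcet and approval are certifiably vulnerable to
destructive control by partition of voters.
\end{theorem}

\begin{proof}
If $c$ is not the unique winner of $(C,V)$, then $(V,\emptyset)$ succeeds: under
TE neither side nominates $c$, and under TP the empty side nominates everyone.

Otherwise, by (L3), $c$ uniquely wins any final it reaches. By (L2), a partition
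then succeeds exactly when there are rivals $a$ and $b$ for which both entries
of
\[
\bigl(\lead_{V_1}(c,a),\ \lead_{V_2}(c,b)\bigr)
\]
are less than~$\theta$. For each $a$ and $b$, place the voters one at a time.
Extend every stored partial partition in both possible ways, and keep one
partial partition for each value of this pair. By (L1), at most $(2N+1)^2$ are
kept at each step and no attainable value is lost. List those that remain at the
end.
\end{proof}

\subsubsection{Adding and Deleting Voters}

\begin{theorem}\label{thm:voters}
All three systems are certifiably vulnerable to destructive control by adding
voters and by deleting voters.
\end{theorem}

\begin{proof}
List the empty action. If it fails, then by (L2) the chair must, for some rival
$d$, bring the positive number $\ell=\lead_V(c,d)$ down to zero or less. By
(L1), this requires adding at least $\ell$ voters who contribute $-1$ or, in the
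deleting problem, removing at least $\ell$ voters who contribute~$1$. Any $\ell$
such voters suffice. For each $d$, list one such set if there is one.
\end{proof}

\subsubsection{Adding, Deleting, and Partitioning Candidates}

\begin{theorem}\label{thm:candidates}
Condorcet and approval are certifiably vulnerable to destructive control by
adding candidates. Approval is certifiably vulnerable to constructive control by
deleting candidates and, under TE, by either kind of candidate partition.
\end{theorem}

\begin{proof}
For adding, (L2) and (L3) show that a single rival is responsible for any
success, so list the empty set and each single spoiler. For deleting, list the
set of rivals scoring at least as much as~$c$. Removing them is necessary and
sufficient.

For the partitions, list only $(C-\{c\},\{c\})$. If this fails, then
$(C-\{c\},V)$ has a unique winner $d$, whose score is at least that of~$c$. In
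any partition that takes $c$ to the final, $c$ does not share a first-round
subelection with~$d$. Hence $d$ reaches the final too, and that partition also
fails.
\end{proof}

\subsection{Proving Resistance}

All our problems are in NP, since one can guess an action and evaluate it. We
reduce from the following NP-complete problem~\cite{Kar72}.

\subsubsection*{Vertex Cover}
\begin{description}
\item[Given:] A graph $G=(B,E)$ with $m$ vertices and $n$ edges, and a positive
integer $k\le m$.
\item[Question:] Does $G$ have a \emph{cover}, a set of vertices meeting every
edge, of size at most~$k$?
\end{description}

We may assume that
\begin{equation}\label{eq:pad}
k\ge3\qquad\text{and}\qquad m-k\ge 2n+4.
\end{equation}
Indeed, add three disjoint edges on new vertices, raise $k$ by three, and then
add enough isolated vertices. Note also that a cover of size at most $k$ can be
enlarged to size exactly~$k$.

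In both constructions the chair's goal fails before any action is taken. The
image of any yes-instance therefore proves susceptibility.

\subsubsection{Plurality Voting}

\begin{construction}\label{con:plurality}
Let $C=B\cup\{c,w\}$. With dots standing for the remaining candidates in any
order, $V$ consists of
\begin{itemize}
\item two voters $b>w>c>\cdots$ for each vertex $b$;
\item two voters $b>b'>c>\cdots$ for each edge $\{b,b'\}$;
\item $2(m-k)$ voters $c>\cdots$;
\item one voter $w>c>\cdots$.
\end{itemize}
\end{construction}

\begin{claim}\label{cl:plurality}
In Construction~\ref{con:plurality}, the following hold.
\begin{enumerate}
\item If $U\subseteq V$ contains at least half of the voters ranking $c$ first,
then $c$ uniquely wins $(C,U)$.
\item If $X$ is a cover of size $k$, then $w$ uniquely wins $(X\cup\{c,w\},V)$.
\item If $G$ has no cover of size at most $k$, then $c$ uniquely wins $(D,V)$
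whenever $c\in D\subseteq C$.
\end{enumerate}
\end{claim}

\begin{proof}
In all these elections $c$ has at least $m-k$ votes. A vertex is ranked above
$c$ on at most $2n+2$ ballots, so by~\eqref{eq:pad}, $c$ outscores every vertex.
Only $w$ remains to be considered. In part~1 it has at most one vote, and in
part~3 we may assume $w\in D$.

For $X\subseteq B$, let $u(X)$ be the number of edges that $X$ misses. In
$(X\cup\{c,w\},V)$, candidate $w$ has $1+2(m-\|X\|)$ votes and $c$ has
$2(m-k)+2u(X)$, so
\[
\lead_V(w,c)=1+2\bigl(k-\|X\|-u(X)\bigr).
\]
In part~2 this equals~$1$. In part~3, adding one endpoint of each missed edge to
$X$ gives a cover. Thus $\|X\|+u(X)\ge k+1$, and the lead is negative.
\end{proof}

\begin{theorem}\label{thm:hard-plurality}
Plurality is resistant to destructive control by adding candidates, by deleting
candidates, and by either kind of candidate partition under either tie rule.
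Under TP, it is resistant to constructive and to destructive control by
partition of voters.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:plurality}, distinguishing $c$ in the destructive
problems and $w$ in the constructive one. For adding, start with $c$ alone and
make all other candidates spoilers. For deleting, take the bound $\|C\|-1$.
Initially $c$ is the unique winner, either as the only candidate or by part~1 of
the claim.

Suppose $X$ is a cover of size $k$, and let $D=X\cup\{c,w\}$. The chair can
bring about the election $(D,V)$ by adding or deleting candidates, or as a first
round by choosing the partition $(D,C-D)$. For partition of voters, let $V_1$
consist of one supporter of each member of $X\cup\{w\}$. Under TP, $V_1$
nominates $X\cup\{w\}$, and by part~1, $V_2$ nominates only~$c$. So the final is
$(D,V)$. By part~2, the chair succeeds in every case.

Suppose there is no such cover. By part~3, $c$ uniquely wins every round in
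which it takes part and all of $V$ votes. This defeats all candidate control. It
also defeats partition of voters, since by part~1 at least one side
nominates~$c$.
\end{proof}

\subsubsection{Approval Voting}

Here the edges are candidates, each tied with~$c$. To break all these ties the
chair must set aside a cover. A candidate $y$ counts the vertices set aside, and
a candidate $x$ can keep $y$ out of the final only if that count is at most~$k$.

\begin{construction}\label{con:approval}
Let $C=E\cup\{c,x,y\}$, with $c$ distinguished. For the adding and deleting
problems, which have no tie rule, put $\theta=1$. The list $V$ consists of
\begin{itemize}
\item for each vertex $b$, a voter, also called $b$, approving $y$ and the edges
containing $b$;
\item two voters approving only $c$;
\item $m-4$ voters approving $c$ and all edges;
\item $k+1-\theta$ voters approving only $x$.
\end{itemize}
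Thus $c$ and every edge have score $m-2$, and $y$ has score~$m$.
By~\eqref{eq:pad}, $x$ has score at most $m-3$.
\end{construction}

\begin{claim}\label{cl:approval}
Let $(V_1,V_2)$ be a partition of the voters of Construction~\ref{con:approval}.
\begin{enumerate}
\item If $V_2$ consists of a cover of size $k$ and any number of supporters of
$x$, then $c$ uniquely wins $(C,V_1)$.
\item If $c$ outscores every edge in $V_1$, then the vertices in $V_2$ form a
cover.
\end{enumerate}
\end{claim}

\begin{proof}
In part~1, $c$ keeps its $m-2$ approvals, each edge loses at least one, and $y$
loses $k\ge3$. So every rival has at most $m-3$. In part~2, each edge $e$ ties
with $c$ in $V$ and hence outscores $c$ in~$V_2$. The only voters who approve
$e$ but not $c$ are its two endpoints, so one of them is in~$V_2$.
\end{proof}

\begin{theorem}\label{thm:hard-approval}
Approval is resistant to constructive control by deleting voters, by adding
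voters, and by partition of voters under either tie rule.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:approval}, in which $c$ initially loses to~$y$.

\emph{Deleting.} Take the bound $k$, and let $V_2$ be the deleted voters. By the
claim, the chair can succeed exactly when $G$ has a cover of size at most~$k$.

\emph{Adding.} Take the bound $k$, and let $W$ contain the complement of each
ballot in~$V$. Adding the complement of a ballot changes every lead just as
deleting that ballot does. By (L2), this instance has the same answer as the
previous one.

\emph{Partition.} Given a cover of size $k$, let $V_2$ consist of the cover and
all supporters of~$x$. By part~1 of the claim, $V_1$ nominates only~$c$. In
$V_2$, candidate $x$ has $k+1-\theta$ approvals, $y$ has $k$, and all others
have at most two. So $V_2$ nominates nobody under TE and only $x$ under TP. In
both cases $c$ uniquely wins the final.

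Conversely, suppose $(V_1,V_2)$ succeeds, and name the parts so that $V_1$
nominates~$c$. Neither side nominates a member of $E\cup\{y\}$, as each of these
would tie or beat $c$ in the final. Hence $c$ outscores all of them in $V_1$: a
tie would eliminate $c$ under TE and promote the rival under TP. By part~2 of
the claim, the set $X$ of vertices in $V_2$ is a cover. Moreover,
\[
\lead_{V_2}(y,c)=\lead_V(y,c)+\lead_{V_1}(c,y)\ge2+1=3,
\]
whereas $\lead_{V_2}(e,c)\le2$ for every edge $e$, since only two voters approve
$e$ but not~$c$. So in $V_2$, candidate $y$ outscores $c$ and all edges. Since
$y$ is not nominated, (L2) forces $\lead_{V_2}(y,x)<\theta$. Therefore
\[
\|X\|=\score_{V_2}(y)<\score_{V_2}(x)+\theta\le k+1,
\]
and $X$ is a cover of size at most~$k$.
\end{proof}

This completes the proofs of Theorems~\ref{main:ac}--\ref{main:pv}.

\section{Conclusions}

The immunity and vulnerability results of HHR follow from three elementary facts
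about leads, two enumerations, and one example. Their twelve resistance results
follow from two elections built on the same padded graph. For approval voting,
the two tie rules need no separate treatment when voters are partitioned: they
differ by one threshold in the algorithm and by one voter in the reduction.

\end{document}
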